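# Optimal Convergence Rates of Uncoordinated Mirror Descent in the Routing Game

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study a routing game in which each population runs mirror descent with its own Bregman divergence and its own small learning rates. The rates need not be monotone or comparable, and may be zero for arbitrarily long periods. We show that the speed of convergence is governed by the number $N(t)$ of rounds completed by time $t$, where a round ends once every population has accumulated one unit of learning rate. For arbitrary divergences and non-summable rates, the iterates converge to the set of Nash equilibria and the potential gap is $O(N(t)^{-1/4})$. For a class that includes the Euclidean, Kullback–Leibler and Tsallis divergences, the gap is $o(1/N(t))$. For smooth mirror maps we prove a uniform $O(1/N(t))$ bound, and an example shows that this is the exact worst-case order for every schedule of learning rates.**

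## I. INTRODUCTION

In a routing game, populations of drivers or packets share a network and choose paths selfishly. The equilibria minimize a convex potential [3], so learning in the game amounts to distributed optimization. The participants, however, have no reason to agree on how fast to learn or on when to revise their routes.

Sandholm [15] analyzes continuous-time dynamics in potential games. In discrete time, Blum et al. [4] obtain convergence of time averages from sublinear regret. In [14], Krichene, Krichene and Bayen prove that the iterates of mirror descent approach the equilibrium set in two cases. In the first, all populations share one vanishing, non-summable sequence of learning rates. In the second, population $k$ has its own decreasing rates $\eta^k_t$, the divergences are bounded, and the potential gap is

$$O\Big(\sum_k\Big[\frac1t\sum_{\tau\le t}\eta^k_\tau+\frac1{t\eta^k_t}\Big]\Big).\tag{1}$$

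The second case excludes the Hedge algorithm, whose divergence is unbounded, and it requires $t\eta_t^k\to\infty$. Noisy losses are treated in [13], for rates of the form $\theta_kt^{-\alpha_k}$.

Faster convergence is known when the updates are coordinated. Bauschke et al. [1] obtain $O(1/t)$ for a common constant rate, and Chen and Lu [6] do so for constant rates that differ between players. For block coordinate descent, $O(1/t)$ bounds hold under cyclic updates [2], and when every block is updated within a fixed period [11], with constants that grow with the period. Arbitrary orders and speeds have been studied for quadratic energies [8] and for products of orthogonal projections [7], [12].

This paper gives convergence rates with no coordination at all. They are expressed in the number of rounds $N(t)$, and a round may contain any number of updates.

- For every choice of divergences, non-summability of each population's rates suffices for convergence, at rate $O(N(t)^{-1/4})$ (Theorem 1).
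- For regular divergences, including that of Hedge, the rate is $o(1/N(t))$. For smooth mirror maps there is also an $O(1/N(t))$ bound that is uniform over schedules (Theorem 2).
- The uniform bound is optimal for each individual schedule (Theorem 3).

For decreasing rates $\eta_t^k=\Theta(t^{-\alpha_k})$, the exponent $\min_k\min(\alpha_k,1-\alpha_k)$ given by (1) improves to $1-\max_k\alpha_k$, and the divergences no longer need to be bounded (Corollary 1).

The main difficulty is that fast populations can make arbitrarily many moves while a slow one waits. Lemma 4 shows that the resulting change in the losses is controlled by the decrease of the potential, whatever the number of moves. Section II defines the dynamics, Section III proves the upper bounds, and Section IV gives the matching example.

### A. The routing game

We use the model of [14]. A directed graph with edge set $E$ is shared by $K$ populations. Population $k$ has mass $m_k>0$ and a finite set $\mathscr P_k$ of paths from its origin to its destination. Paths of different populations are treated as distinct. The mass distribution of population $k$ lies in

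$$\Delta_k=\Big\{x^k\in\mathbb R_+^{\mathscr P_k}:\sum_p x^k_p=m_k\Big\},$$

and $\Delta=\prod_k\Delta_k$. Let $M$ be the edge–path incidence matrix, with columns $M_p$. The edge masses are $\phi=Mx$. Edge $e$ has a non-decreasing, $\lambda$-Lipschitz loss $c_e(\phi_e)$, and the vector of path losses is $\ell(x)=M^Tc(Mx)$. Vector norms are Euclidean, and $\sigma\ge1$ is the operator norm of $M$.

### B. Nash equilibria and the potential function

**Definition 1** (Nash equilibria). *The set $\mathscr N$ consists of those $x\in\Delta$ for which each $x^k$ is supported on paths that minimize $\ell_p(x)$ over $\mathscr P_k$.*

The potential

$$f(x)=\sum_{e\in E}\int_0^{(Mx)_e}c_e(u)\,du$$

is convex. Its gradient is $\ell$, which is $L$-Lipschitz with $L=\lambda\sigma^2$. Its minimizers over $\Delta$ form the set $\mathscr N$, and we write $f^*$ for the minimum.

### C. Learning rates and rounds

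Population $k$ uses learning rates $\eta^k_t\ge0$, $t\in\mathbb N$. Let $H_k(s,t)=\sum_{s\le\tau<t}\eta^k_\tau$.

**Definition 2** (Rounds). *Let $T_0=0$, and let $T_{j+1}$ be the first $t$ such that $H_k(T_j,t)\ge1$ for all $k$, or $\infty$ if there is none. The intervals $[T_j,T_{j+1})$ are the rounds, and $N(t)=\max\{j:T_j\le t\}$.*

Equivalently, $N(t)$ is the largest number of disjoint intervals in $[0,t)$ on each of which every population accumulates a rate of at least 1. Discarding finitely many iterations therefore changes $N(t)$ by a bounded amount. Also, $N(t)\to\infty$ if and only if $\sum_t\eta^k_t=\infty$ for every $k$.

## II. MIRROR DESCENT DYNAMICS

Population $k$ has a mirror map $\psi_k:\Delta_k\to\mathbb R$, which is continuous and $\mu_k$-strongly convex. Its Bregman divergence is

$$D_k(y,x)=\psi_k(y)-\psi_k(x)-\langle\nabla\psi_k(x),y-x\rangle .$$

For the updates to be defined, $\psi_k$ is assumed differentiable at the iterates. For Hedge, where $\psi_k$ is the negative entropy, this means that $x_0^k$ has full support.

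**Algorithm 1** Uncoordinated mirror descent dynamics.

> At each $t\in\mathbb N$, population $k$ observes its block $\ell^k_t$ of $\ell_t=\ell(x_t)$ and sets
> $$x^k_{t+1}=\arg\min_{y\in\Delta_k}\ \eta^k_t\langle\ell^k_t,y\rangle+D_k(y,x^k_t).\tag{2}$$

Throughout, we impose the usual stability condition

$$0\le\eta^k_t\le\mu_k/L.\tag{3}$$

The asymptotic statements need (3) only for large $t$, so they cover all vanishing rates. The proofs concern a single trajectory, so the rates may also be chosen adaptively.

The times $T_j$ cut $[0,t)$ into $N(t)+1$ intervals, the last possibly empty. On each of them some population has $H_k\le1+\mu_k/L$. Hence

$$\frac{\sum_{\tau<t}\min_k\eta^k_\tau}{1+\max_k\mu_k/L}-1\ \le\ N(t)\ \le\ \min_kH_k(0,t).\tag{4}$$

Our sharpest bounds concern the following class. For $\nu\in[0,2)$, let

$$Q(y,x)=\sum_p\frac{(y_p-x_p)^2}{x_p^{\nu}}\in[0,\infty],$$

with the conventions $0/0=0$ and $0^0=1$.

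**Definition 3** (Regular divergences). *The divergences are regular with exponent $\nu\in[0,2)$ if there are constants $\kappa,\beta$ with the following properties. For all $k$ and all $x,y,z\in\Delta_k$ with $\psi_k$ differentiable at $x$:*

*(R1) $D_k(z,x)\le\kappa D_k(y,x)$ whenever each $z_p$ lies between $x_p$ and $y_p$;*

*(R2) $D_k(y,x)\le\beta Q(y,x)$ whenever $y\ge x/2$ coordinatewise.*

Call a mirror map *smooth* if its gradient is Lipschitz. Its divergence is then comparable to $\|y-x\|^2$, so it is regular with $\nu=0$.

A mirror map $\sum_ph(x_p)$ with $h''(u)=O(u^{-\nu})$ satisfies (R1) with $\kappa=1$, and satisfies (R2) by Taylor's formula. This covers Hedge ($\nu=1$) and the Tsallis entropies $h(u)=-u^\gamma$ with $0<\gamma<1$ ($\nu=2-\gamma$). Increasing $\nu$ only changes $\beta$, so different populations may use different members of this list.

## III. CONVERGENCE RATES OF UNCOORDINATED DYNAMICS

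The letter $C$ denotes constants that depend only on the network and its path sets, the masses, $\lambda$ and the mirror maps. They never depend on the learning rates, the initial point or the time. We write

$$d^k_t=\langle\ell^k_t,x^k_t-x^k_{t+1}\rangle,\qquad \delta(s,t)=f(x_s)-f(x_t),\qquad B=2\max_k(\max\psi_k-\min\psi_k).$$

### A. A local regret bound

We begin with standard estimates, based on the three-point identity [5].

**Lemma 1** (Basic estimates). *For all $k$, all $z\in\Delta_k$ and all $s\le t$,*

$$\eta^k_t\langle\ell^k_t,x^k_{t+1}-z\rangle\le D_k(z,x^k_t)-D_k(z,x^k_{t+1})-D_k(x^k_{t+1},x^k_t),\tag{5}$$

$$\eta^k_td^k_t\ge D_k(x^k_{t+1},x^k_t)+D_k(x^k_t,x^k_{t+1})\ge\mu_k\|x^k_{t+1}-x^k_t\|^2,\tag{6}$$

$$\delta(t,t+1)\ge\frac12\sum_kd^k_t\ge\frac L2\|x_{t+1}-x_t\|^2,\tag{7}$$

$$\sum_{s\le\tau<t}\|x^k_{\tau+1}-x^k_\tau\|\le\sqrt{2H_k(s,t)\,\delta(s,t)/\mu_k}.\tag{8}$$

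*Moreover,*

$$z\le2x^k_t\quad\Longrightarrow\quad D_k(z,x^k_t)\le B.\tag{9}$$

*Proof.* The optimality condition for (2) is

$$\langle\eta^k_t\ell^k_t+\nabla\psi_k(x^k_{t+1})-\nabla\psi_k(x^k_t),\,z-x^k_{t+1}\rangle\ge0.$$

Expanding the divergences shows that this is (5). Taking $z=x^k_t$ gives (6).

By (3) and (6), $d^k_t\ge L\|x^k_{t+1}-x^k_t\|^2$, with both sides zero if $\eta^k_t=0$. Smoothness of $f$ gives $\delta(t,t+1)\ge\sum_kd^k_t-\frac L2\|x_{t+1}-x_t\|^2$, and (7) follows. Inequality (8) follows from (6), (7) and Cauchy–Schwarz.

Finally, let $x=x^k_t$. If $z\le2x$, then $2x-z\in\Delta_k$, and

$$D_k(z,x)\le D_k(z,x)+D_k(2x-z,x)=\psi_k(z)+\psi_k(2x-z)-2\psi_k(x)\le B.\qquad\square$$

**Lemma 2** (Local regret bound). *Suppose that $H=H_k(s,t)>0$, that $\delta(s,t)\le\delta$, and that $\|\ell_\tau-\ell_s\|\le R$ for $s\le\tau<t$. Then for all $z\in\Delta_k$,*

$$\langle\ell^k_s,x^k_s-z\rangle\le\frac{D_k(z,x^k_s)}H+2\delta+R\Big(\|x^k_s-z\|+2\sqrt{2H\delta/\mu_k}\Big).$$

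*Proof.* We omit the superscript $k$. For $s\le\tau<t$,

$$\langle\ell_s,x_s-z\rangle=\langle\ell_\tau,x_{\tau+1}-z\rangle+\sum_{i=s}^\tau d_i+\langle\ell_s-\ell_\tau,x_{\tau+1}-z\rangle+\sum_{i=s}^\tau\langle\ell_s-\ell_i,x_i-x_{i+1}\rangle .$$

The second term is at most $2\delta$ by (7). By (8), the last two terms total at most $R(\|x_s-z\|+2\sqrt{2H\delta/\mu_k})$. Average over $\tau$ with weights $\eta_\tau/H$, and use (5) to telescope the first term. $\square$

### B. Stability of the losses

To apply Lemma 2, we need a bound on $R$ that does not involve the other populations' rates. We first show that a net transfer of mass between paths with clearly different losses forces the potential to decrease.

A *pair* is a set $\{p,q\}$ of two paths of the same population. Its *gap* at time $\tau$ is $|\ell_{\tau,p}-\ell_{\tau,q}|$.

**Definition 4** (Separation). *Let $0<\rho\le1$. A vector $\zeta$ indexed by paths is $\rho$-separated on $[u,w]$ if*

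*(i) $\|\zeta\|\le1$;*

*(ii) $\|\ell_\tau-\ell_u\|\le\rho$ for $u\le\tau\le w$;*

*(iii) every pair with $\zeta_p\ne\zeta_q$ has gap at least $6\rho$ at time $u$.*

The pairs in (iii) then have gap at least $4\rho$ throughout $[u,w]$.

**Lemma 3** (Separated transfers decrease the potential). *Let $\zeta$ be $\rho$-separated on $[u,w]$, and let $\delta=\delta(u,w)$. Then*

*(i) $\min\{\rho,\ |\langle\zeta,x_w-x_u\rangle|\}\le C\delta^{1/4}$;*

*(ii) under (R1), $\rho\,|\langle\zeta,x_w-x_u\rangle|\le(1+2\kappa)\delta$.*

*Proof.* Let $\mathbf 1_p$ denote the unit vector of path $p$.

*(i)* If $\delta=0$, then $x_w=x_u$ by (7). Otherwise put $a=\delta^{1/4}$, and let $\varepsilon\in(0,1)$ be a small constant, fixed below. If $a>\varepsilon\rho$, the claim holds. So assume $a\le\varepsilon\rho$, and fix $k$. It suffices to show that $|\langle\zeta^k,x^k_w-x^k_u\rangle|\le Ca$.

Call a path of $\mathscr P_k$ *heavy* when its mass is at least $a$. Let $v$ be the first time in $[u,w]$ at which two heavy paths have different values of $\zeta$. Set $v=w$ if there is no such time.

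*Before time $v$.* By (7), each step has norm at most $\sqrt{2\delta/L}$. For small $\varepsilon$, both this number and $a$ are at most $m_k/(2|\mathscr P_k|)$. A path of largest mass at time $\tau$ is therefore heavy at times $\tau$ and $\tau+1$.

It follows that all paths that are heavy at some time in $[u,v)$ share one value $\bar\zeta$. At those times, $|\langle\zeta^k,x^k_\tau\rangle-m_k\bar\zeta|\le2|\mathscr P_k|a$. Including the step that ends at $v$,

$$|\langle\zeta^k,x^k_v-x^k_u\rangle|\le4|\mathscr P_k|a+\sqrt{2\delta/L}\le Ca.$$

*After time $v$.* Suppose $v<w$. At time $v$ there are heavy paths $p,q$ with $\ell_{v,p}-\ell_{v,q}\ge4\rho$. The point $z=x^k_v+a(\mathbf 1_q-\mathbf 1_p)$ lies in $\Delta_k$ and satisfies $z\le2x^k_v$. Thus $D_k(z,x^k_v)\le B$ by (9).

We claim that $H_k(v,w)<H^*:=2B/(a\rho)$. If not, let $t\le w$ be the first time with $H=H_k(v,t)\ge H^*$. Then $H\le H^*+\mu_k/L\le C/(a\rho)$, so

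$$\sqrt{H\delta}\le C\sqrt{a^3/\rho}\le C\sqrt\varepsilon\,a,$$

with $C$ independent of $\varepsilon$. Lemma 2 on $[v,t)$, with $R=2\rho$, gives

$$4a\rho\le\tfrac12a\rho+2a^4+2\rho\big(\sqrt2\,a+C\sqrt\varepsilon\,a\big).$$

Since $a^4\le\varepsilon a\rho$ and $\frac12+2\sqrt2<4$, this is false for small $\varepsilon$. The claim follows, and (8) yields $\|x^k_w-x^k_v\|\le C\sqrt{H^*\delta}\le Ca$.

*(ii)* Consider one step of one population, from $x=x^k_\tau$ to $y=x^k_{\tau+1}$. Write $\ell,d,\eta$ for $\ell^k_\tau,d^k_\tau,\eta^k_\tau$. We may assume $\eta>0$. Decompose

$$y-x=\sum_{p,q}\pi_{pq}(\mathbf 1_q-\mathbf 1_p),\qquad\pi_{pq}\ge0,$$

where $p$ ranges over the paths that lose mass and $q$ over those that gain mass.

Let $z$ be obtained from $x$ by performing only the transfers with $\ell_q\le\ell_p$. Each $z_p$ lies between $x_p$ and $y_p$, so $z\in\Delta_k$. Put

$$U=\langle\ell,y-z\rangle=\sum\pi_{pq}\max(\ell_q-\ell_p,0).$$

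By (5), (R1) and (6), we have $\eta U\le D_k(z,x)\le\kappa D_k(y,x)\le\kappa\eta d$. Therefore

$$\sum\pi_{pq}|\ell_p-\ell_q|=d+2U\le(1+2\kappa)d.$$

A transfer contributes at most $2\pi_{pq}$ to $|\langle\zeta^k,y-x\rangle|$, and it contributes only if its gap is at least $4\rho$. Hence $\rho|\langle\zeta^k,y-x\rangle|\le\frac12(1+2\kappa)d$. Sum over $k$ and $\tau$, and use (7). $\square$

The next lemma is a nonlinear counterpart of the estimates of Kirchheim, Kopecká and Müller [12] for projections applied in arbitrary order. Its proof uses sign-compatible vectors, a device familiar from proximity theorems in separable convex optimization [9].

We need Hoffman's bound [10]: for each matrix $A$ there is a constant $h$ such that the distance from any $b$ to $\{\xi:A\xi\le0\}$ is at most $h\|(Ab)_+\|_\infty$. There are finitely many orthants of $\mathbb R^E$ and finitely many sets of pairs. Consequently, one constant $h\ge1$ has the following property.

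> **(H)** Let $b$ lie in a closed orthant $O$, and suppose that $|\langle b,M_p-M_q\rangle|\le\omega$ for all pairs in some set. Then there is $\xi\in O$ with $\|\xi-b\|\le h\omega$ and $\langle\xi,M_p-M_q\rangle=0$ for all those pairs.

**Lemma 4** (Stability of the losses). *For all $s\le t$,*

$$\|\ell_t-\ell_s\|\le C\,\delta(s,t)^{1/4}.$$

*Under (R1), also $\|\ell_t-\ell_s\|\le C\,\delta(s,t)^{1/2}$.*

*Proof.* Let $y_\tau=c(Mx_\tau)$, $\delta=\delta(s,t)$ and $R=\min\{\|y_t-y_s\|,1/\sigma\}$. Since $\|y_t-y_s\|\le\lambda\sigma\operatorname{diam}\Delta$, we have $\|\ell_t-\ell_s\|\le CR$. It remains to bound $R$, which we may assume positive.

Let $n$ be the number of pairs, and define the scales

$$r_j=\frac{R}{2(n+1)}\,(48h\sigma)^{-j},\qquad j=0,\dots,n+1.$$

If some step in $[s,t]$ has $\|y_{\tau+1}-y_\tau\|>r_n$, then (7) gives $R\le C\sqrt\delta$. As $R\le1$, both claims follow. Assume from now on that every step changes $y$ by at most $r_n$.

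*Choice of an interval.* Say that $\tau\in[s,t]$ *has rank $j$* if

- $\|y_\tau-y_s\|\le jR/(n+1)$, and
- at least $j$ pairs have gap at least $12\sigma r_j$ at time $\tau$.

Time $s$ has rank 0. Let $j\le n$ be the largest rank that occurs, let $u$ have this rank, and let $I$ be a set of exactly $j$ pairs witnessing it.

We have $\|y_t-y_u\|\ge R/(n+1)\ge2r_j$. So there is a first time $w\in(u,t]$ with $\|y_w-y_u\|\ge r_j$, and

$$\|y_\tau-y_u\|\le2r_j\le R/(n+1)\qquad(u\le\tau\le w).$$

Put $\rho=2\sigma r_j\le1$. Then $\|\ell_\tau-\ell_u\|\le\rho$ on $[u,w]$. The pairs in $I$ have gap at least $6\rho$ at time $u$, and at least $4\rho\ge12\sigma r_{j+1}$ throughout $[u,w]$. Since no time has rank $j+1$, every pair outside $I$ has gap less than $12\sigma r_{j+1}$ throughout $[u,w]$.

*Construction of a separated vector.* Let $b=y_w-y_u$ and $\varphi=M(x_w-x_u)$. Then $r_j\le\|b\|\le2r_j$, and for pairs outside $I$,

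$$|\langle b,M_p-M_q\rangle|\le24\sigma r_{j+1}=\frac{r_j}{2h}.$$

Each $c_e$ is non-decreasing and $\lambda$-Lipschitz. Hence $b$ and $\varphi$ lie in a common closed orthant, and $|b_e|\le\lambda|\varphi_e|$ for all $e$.

By (H), this orthant contains a vector $\xi$ with $\|\xi-b\|\le r_j/2$ that is orthogonal to $M_p-M_q$ for all pairs outside $I$. Because $\xi$, $b$ and $\varphi$ have compatible signs,

$$\langle\xi,\varphi\rangle=\sum_e|\xi_e||\varphi_e|\ge\frac{\langle\xi,b\rangle}\lambda\ge\frac{\|b\|(\|b\|-r_j/2)}\lambda\ge\frac{r_j^2}{2\lambda}.$$

Let $\zeta=M^T\xi/(3\sigma r_j)$. Then $\|\zeta\|\le1$, and $\zeta_p=\zeta_q$ for all pairs outside $I$. Thus $\zeta$ is $\rho$-separated on $[u,w]$, and

$$\langle\zeta,x_w-x_u\rangle\ge\frac{r_j}{6\lambda\sigma}.$$

Since $\delta(u,w)\le\delta$, Lemma 3 gives $r_j\le C\delta^{1/4}$, and $r_j^2\le C\delta$ under (R1). Finally, $R\le Cr_n\le Cr_j$. $\square$

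### C. Convergence for arbitrary divergences

Let $F_j=f(x_{T_j})-f^*$. By (7), $f(x_t)-f^*\le F_{N(t)}$, so it is enough to bound $F_j$.

Consider $J\ge1$ consecutive complete rounds, from $s=T_j$ to $t=T_{j+J}$. Put $\delta=F_j-F_{j+J}$ and $R=\max_{s\le\tau\le t}\|\ell_\tau-\ell_s\|$. For each $k$, let $t_k\le t$ be the first time with $H_k(s,t_k)\ge J$. Then $H_k(s,t_k)\le CJ$. Applying Lemma 2 on $[s,t_k)$ and summing over $k$ gives, for all $z\in\Delta$,

$$\langle\ell_s,x_s-z\rangle\le\frac1J\sum_kD_k(z^k,x^k_s)+C\delta+CR\big(\|x_s-z\|+\sqrt{J\delta}\big).\tag{10}$$

**Theorem 1** (Convergence without coordination). *Suppose that $\sum_t\eta^k_t=\infty$ for each $k$. Then, for any mirror maps as in Section II, $\operatorname{dist}(x_t,\mathscr N)\to0$ and*

$$f(x_t)-f^*=O\big(N(t)^{-1/4}\big)\qquad(t\to\infty).$$

*Proof. Convergence.* The values $f(x_t)$ converge, so by Lemma 4 the losses $\ell_t$ converge to some $g$. Fix $k$, and let $S$ be the set of paths that do not minimize $g$ over $\mathscr P_k$. We show that the mass on $S$ tends to zero.

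Suppose $S$ is nonempty. For a small fixed $\rho$, its normalized indicator vector is $\rho$-separated on every interval $[u,w]$ with $u$ large. By Lemma 3(i), the mass on $S$ is a Cauchy sequence.

Suppose its limit is positive, and take $z\in\Delta_k$ supported outside $S$. Then $\langle\ell^k_t,x^k_{t+1}-z\rangle$ is eventually bounded below by a positive constant. However, (5) gives

$$\sum_{\tau<t}\eta^k_\tau\langle\ell^k_\tau,x^k_{\tau+1}-z\rangle\le D_k(z,x^k_0)<\infty$$

for all $t$, which contradicts non-summability.

Every cluster point of $(x_t)$ therefore has loss vector $g$ and uses only paths of minimal loss. It belongs to $\mathscr N$.

*Rate.* For all large $s$, some $z\in\mathscr N$ satisfies $z\le2x_s$. Otherwise a subsequence of exceptional iterates would converge to a point of $\mathscr N$, and that point would eventually satisfy the inequality along the subsequence.

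Use this $z$ in (10). If $\delta\le J^{-4}$, then $R\le C/J$ by Lemma 4. Convexity and (9) then give $F_j\le\langle\ell_s,x_s-z\rangle\le C_1/J$ for a constant $C_1$. Thus, for all large $j$ and all $J\ge1$,

$$F_j>C_1/J\quad\Longrightarrow\quad F_{j+J}\le F_j-J^{-4}.$$

Reducing the gap from $2C_1/J$ to $C_1/J$ therefore takes at most $J\lceil C_1J^3\rceil$ rounds. Summing over $J=2,4,8,\dots$ shows that the gap is at most $C_1/J$ after $O(J^4)$ rounds. Hence $F_j=O(j^{-1/4})$. $\square$

### D. The optimal rate

**Theorem 2** (Rate under regular divergences). *Suppose that the divergences are regular.*

*(i) If $\sum_t\eta^k_t=\infty$ for each $k$, then*

$$f(x_t)-f^*=o\big(1/N(t)\big).$$

*(ii) If $\nu=0$, in particular if the mirror maps are smooth, then for every schedule satisfying (3) and every $t$,*

$$f(x_t)-f^*\le\frac{C\,(1+f(x_0)-f^*)}{N(t)+1}.$$

*Proof.* Consider one complete round, with $s=T_j$ and $\delta=F_j-F_{j+1}$. Lemma 4 gives $R\le C\sqrt\delta$.

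For $z\in\mathscr N$ and $0<\theta\le\frac12$, apply (10) with $J=1$ to the point $x_s+\theta(z-x_s)$. This point is at least $x_s/2$, so (R2) applies. Also $\|z-x_s\|^2\le CQ(z,x_s)$. Writing $Q=Q(z,x_s)$ and using convexity, we obtain

$$\theta F_j\le\beta\theta^2Q+C\delta+C\theta\sqrt{\delta Q}\le C_2(\theta^2Q+\delta)$$

for a constant $C_2$, whenever $Q<\infty$. Let $q_j=\inf_{z\in\mathscr N}Q(z,x_{T_j})$. Then

$$F_j-F_{j+1}\ge\theta F_j/C_2-\theta^2q_j.$$

Once some $F_j$ is zero, all later ones are, so we need only consider positive values. Let $A>0$ satisfy

$$AF_j\le\frac12,\qquad Aq_j\le\frac1{2C_2}.\tag{11}$$

Taking $\theta=AF_j$ gives $F_j-F_{j+1}\ge AF_j^2/(2C_2)$. As in the usual analysis of block descent [2], this implies

$$\frac1{F_{j+1}}-\frac1{F_j}\ge\frac A{2C_2}.\tag{12}$$

*(i)* For fixed $z$, we have $Q(z,x)\to0$ as $x\to z$. Indeed, a coordinate with $z_p=0$ contributes $x_p^{2-\nu}$, and the other denominators stay away from zero.

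By Theorem 1, every subsequence of $(x_{T_j})$ has a further subsequence converging to a point of $\mathscr N$. Hence $q_j\to0$, and also $F_j\to0$. Every fixed $A$ therefore satisfies (11) for all large $j$, and (12) gives $jF_j\to0$.

*(ii)* Here $q_j\le(\operatorname{diam}\Delta)^2$ and $F_j\le F_0$. So (11) holds for every $j$ with $A=1/(C(1+F_0))$. Summing (12) proves the bound. $\square$

For non-increasing rates, (4) gives $N(t)+1\ge t\min_k\eta^k_t/C$. For regular divergences, Theorem 2 therefore removes the first term of (1). When the rates decay polynomially, regularity is not needed for this.

**Corollary 1** (Polynomial learning rates). *Let $\eta^k_t=\Theta(t^{-\alpha_k})$ with $\alpha_k\in[0,1)$, and let $\alpha=\max_k\alpha_k$.*

*(i) For regular divergences, $f(x_t)-f^*=o(t^{-(1-\alpha)})$.*

*(ii) For arbitrary divergences and non-increasing rates, $f(x_t)-f^*=O(t^{-(1-\alpha)})$.*

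*Proof.* By (4), $N(t)=\Theta(t^{1-\alpha})$, so Theorem 2 gives (i).

For (ii), take $s$ large and $z\in\mathscr N$ with $z\le2x_s$, as in the proof of Theorem 1. Convexity and smoothness of $f$, together with (3) and (5), give

$$f(x_{\tau+1})-f^*\le\langle\ell_\tau,x_{\tau+1}-z\rangle+\frac L2\|x_{\tau+1}-x_\tau\|^2\le\sum_k\frac{D_k(z^k,x^k_\tau)-D_k(z^k,x^k_{\tau+1})}{\eta^k_\tau}.$$

We use the discounting device of [14], with weights $\gamma_\tau=\prod_k\eta^k_\tau$. Each ratio $\gamma_\tau/\eta^k_\tau$ is non-increasing. Multiply by $\gamma_\tau$ and sum by parts over $s\le\tau<2s$. By (7) and (9),

$$s\gamma_{2s}\big(f(x_{2s})-f^*\big)\le B\sum_k\gamma_s/\eta^k_s.$$

The claim follows because $\gamma_s/\gamma_{2s}$ is bounded and $f(x_t)$ is non-increasing. $\square$

For instance, the exponents $(\alpha_1,\alpha_2)=(0.5,0.2)$ are simulated in [14]. For them, (1) gives $O(t^{-0.2})$, whereas Corollary 1 gives $O(t^{-0.5})$.

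## IV. A WORST-CASE EXAMPLE

We now show that $N(t)$ is the correct measure of progress for every schedule. Take origins $o_1,\dots,o_K$, intermediate vertices $v_0,\dots,v_K$ and one common destination. There are edges from $o_k$ to $v_{k-1}$ and to $v_k$, and an edge $e_j$ from each $v_j$ to the destination.

Population $k$ has unit mass and origin $o_k$, and is initially split evenly between its two paths. We take $\lambda=1$, so that $L\ge1$.

**Theorem 3** (Lower bound for every schedule). *On this network, fix any mirror maps, any learning rates satisfying (3), and any time $t$. Let $A=K+1/\min_k\mu_k$. There are positive, affine, non-decreasing, 1-Lipschitz edge losses such that $f(x_0)-f^*\le1$ and*

$$f(x_t)-f^*\ge\frac1{16A\,(N(t)+1)}.$$

*Proof.* Let $\varepsilon=1/(4A(N(t)+1))$. Give loss 1 to the edges leaving the origins, and set

$$c_{e_0}=2,\qquad c_{e_j}(\phi)=1+\phi\quad(0<j<K),\qquad c_{e_K}=2+\varepsilon.$$

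Let $u_k$ be the mass that population $k$ sends through $v_k$. The loss of $e_j$ is $2+b_j$, where $b_0=0$, $b_K=\varepsilon$, and $b_j=u_j-u_{j+1}$ for $0<j<K$. The derivative of $f$ with respect to $u_k$ is $b_k-b_{k-1}$, so

$$f-f^*=\frac12\sum_{0<j<K}b_j^2+\varepsilon u_K.$$

Initially this equals $\varepsilon/2\le1$.

By (6), the update at time $\tau$ has the form

$$u_k^+=u_k-\theta_k(b_k-b_{k-1}),\qquad0\le\theta_k\le\frac{\eta^k_\tau}{2\mu_k}\le\frac12.$$

For $0<j<K$, it follows that

$$b_j^+=(1-\theta_j-\theta_{j+1})b_j+\theta_jb_{j-1}+\theta_{j+1}b_{j+1}.$$

This is a convex combination, so all $b_j$ remain in $[0,\varepsilon]$. Consequently, at all times,

$$0\le u_k-u_K\le(K-1)\varepsilon,\qquad|u_k^+-u_k|\le\frac{\varepsilon\eta^k_\tau}{2\mu_k}.$$

On each of the $N(t)+1$ intervals used in (4), some population $k$ has $H_k\le1+\mu_k/L$. Over that interval, $u_k$ changes by at most $\varepsilon(\frac1{2\mu_k}+\frac12)$, and so $u_K$ changes by at most $A\varepsilon$. Hence at time $t$,

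$$u_K\ge\tfrac12-A\varepsilon(N(t)+1)=\tfrac14,$$

and $f(x_t)-f^*\ge\varepsilon/4$. $\square$

Fix smooth mirror maps on this network, and consider all non-decreasing 1-Lipschitz losses with initial gap at most 1. By Theorems 2(ii) and 3, the worst gap at time $t$ is

$$\Theta\Big(\frac1{N(t)+1}\Big),$$

with constants independent of both $t$ and the schedule.

Neither side of (4) can replace $N(t)$ in this statement. Let two populations take turns at a constant rate, with the $i$-th turn lasting $i$ iterations. Each accumulates a total rate of $\Theta(t)$, while $\min_k\eta^k_t$ is always zero. Here $N(t)=\Theta(\sqrt t)$, so the worst gap has order exactly $t^{-1/2}$.

The example also shows that non-summability cannot be dropped from Theorem 1. If one sequence of rates is summable, then $N(t)$ is bounded. Defining $\varepsilon$ with $\sup_tN(t)$ in place of $N(t)$ gives a single game whose gap stays bounded away from zero.

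## V. CONCLUSION

Under the stability condition (3), mirror descent approaches the equilibrium set in every routing game exactly when each population's learning rates are non-summable. For smooth mirror maps, the worst-case gap under any given schedule has the order of the reciprocal of the number of completed rounds. Along each fixed trajectory with non-summable rates, the gap is $o(1/N(t))$ for all regular divergences, including that of Hedge.

Three questions remain open. We do not know the best exponent for divergences that are not regular, and we do not claim that $1/4$ is sharp. The bounds in Theorems 1 and 2(i) are asymptotic, and our proofs do not quantify when they take effect. Finally, the constant in Lemma 4 grows at least exponentially with the number of pairs of paths, and its true dependence on the network is unknown.
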